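# A Block-Length Barrier for Pairwise Blind Separation with Invariant Estimators and Fresh Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form estimators separate two sources, and are extended to $q$ sources by treating one pair of outputs after another. We study this extension for a random orthogonal mixture, when pairs are drawn at random and each rotation is estimated from a new block of $T$ samples. Let $m$ of the sources be non-Gaussian, with vanishing cumulants of orders $3,\dots,n-1$, and let all sources satisfy a smoothness condition met by binary symbols in Gaussian noise. If $T\le q^{n-\delta}/m$ and $q$ is large, then with high probability *every* orthogonally invariant estimator leaves all outputs mixed for $\exp(q^{c\delta})$ rotations. Processing any fixed number of signals at a time does not help. At fourth order the exponent is proved exact in two cases. It is 4 for sweeps with one non-Gaussian source, where the extended maximum-likelihood (EML) estimator attains it. It is 3 for the extraction of one of $q$ sources with a common nonzero kurtosis. Finally, for certain large sets of sources with kurtoses of both signs, EML sweeps fail on an open set of mixtures even with exact statistics.

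**Keywords:** blind source separation, closed-form estimators, Jacobi sweeps, Kac walk, orthogonal invariance, sample complexity.

## 1. Introduction

### 1.1. Problem and Motivation

After whitening, blind source separation amounts to identifying the orthogonal matrix $Q$ in $z=Qx$, where $x$ has $q$ independent unit-variance components. For $q=2$ one angle is unknown. Zarzoso and Nandi [1] unified the closed-form estimators of this angle and compared their finite-sample behaviour. Among three related fourth-order formulae they preferred the EML,

$$\hat\theta=\tfrac14\angle\big(\hat\xi\,\mathrm{sign}\,\hat\gamma\big),\qquad \hat\xi=\overline{(z_1+jz_2)^4},\qquad \hat\gamma=\overline{(z_1^2+z_2^2)^2}-8, \tag{1}$$

where bars denote sample means. One reason was its orthogonal invariance: its accuracy does not depend on the unknown angle.

Such formulae are applied to $q>2$ sources by iterating over pairs of outputs [2]. The authors of [1] found it surprising that this worked in all their experiments with the EML. They also asked whether statistics of more than two signals should be used instead. Both remarks lead to one question: when does a good two-source estimator make a good $q$-source method?

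### 1.2. Earlier Results

Practical experience suggests that about $\sqrt q$ sweeps suffice [3]. Convergence to stationary points is known for several variants of the iteration [4], including random selection of pairs [5]. For equal kurtoses, the exact sum of output kurtoses has no spurious local optimum of the relevant sign [6]. These results do not say how many samples the pairwise iteration needs.

Methods that use all signals jointly can separate in polynomial time from about $q^2$ samples, up to logarithmic factors [7]. Lower bounds are known for particular algorithms. One FastICA step from a random start needs about $q^4$ samples to find a single non-Gaussian direction [8]. Related thresholds hold for online gradient descent [9] and, through entropic barriers, for Langevin dynamics in tensor PCA [10]. These are the closest precedents for the present work. The barrier proved here applies to all invariant estimators at once, and to mixtures in which every source is non-Gaussian.

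### 1.3. Aim and Structure

Section 2 defines the iteration. Section 3 states the main result, a lower bound on the block length. Section 4 gives estimators that attain its exponent. Section 5 shows that the experimental success of EML sweeps reported in [1] does not extend to all sources. Section 6 concludes. Standard tools and proofs are collected in two appendices.

### 1.4. Notational Conventions

The outputs are $s=Gx$ with $G\in O(q)$. The *gain* $G_{il}^2$ is the fraction of the power of output $i$ that comes from source $l$. Separation requires gains near one, whereas a random $G$ has largest gain of order $(\log q)/q$.

Norms of functions on a sphere refer to the uniform probability measure, and $\bar\Phi$ is the spherical mean of $\Phi$. The oscillation of a function is its maximum minus its minimum. Positive constants $c,C$ may change from line to line and never depend on $q$, $m$ or $T$.

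## 2. Pairwise Processing of Sample Blocks

### 2.1. The Iteration

We allow groups of $k\ge2$ signals; pairs correspond to $k=2$. The initial matrix $G_0$ is Haar distributed. This holds for a random mixture, and for any mixture after a random initial rotation.

At step $t$, an estimator receives a $k\times T$ block of new independent samples of the first $k$ outputs and returns $\hat U_t\in O(k)$. The outputs are counter-rotated and then shuffled:

$$G_t=S_t\,\mathrm{diag}(\hat U_t^{\mathrm T},I)\,G_{t-1}. \tag{2}$$

The shuffles $S_t$ are independent, and of one of two kinds.

- **Sweeping mode.** $S_t$ is a uniformly random signed permutation. For $k=2$ this is the Jacobi iteration with random pairs, and $q(q-1)/2$ steps make one sweep.
- **Extraction mode.** Here $k=2$ and $S_t=\mathrm{diag}(\pm1,V_t)$, with a fair sign and $V_t$ Haar in $O(q-1)$. The first output is kept, and is paired each time with a random orthogonal direction.

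### 2.2. Invariant Estimators

The *ambiguity group* consists of the $k\times k$ signed permutations in sweeping mode, and of the diagonal sign matrices in extraction mode. A possibly randomized estimator is *invariant* if, for every $R\in SO(k)$ and almost every block $Y$, the matrices $\hat U(RY)$ and $R\hat U(Y)$ have the same law modulo right multiplication by this group.

In sweeping mode, the EML, the alternative EML and their combination in [1] are invariant. So is any global optimizer of an empirical contrast over rotations, with ties broken symmetrically.

No continuity or computational limit is imposed. The estimator may change with time and may depend on the whole past and on the source distributions, provided it is invariant as a function of the current block.

### 2.3. The Sources

Fix $n\ge3$ and $0\le\alpha<1$.

**Assumption A.** The sources are independent, centred and of unit variance, and $x_l$ is Gaussian for $l>m$. All their cumulants of orders $3,\dots,n-1$ vanish, and

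$$\psi_l(z)=\mathrm E\,e^{zx_l-z^2/2}\quad\text{satisfies}\quad|\psi_l(z)|\le e^{\alpha|z|^2/2}\quad(z\in\mathbb C). \tag{3}$$

We write $\kappa_l$ for the $n$th cumulant of $x_l$.

For example, let $x_l=\sqrt\alpha\,b+\sqrt{1-\alpha}\,w$, with $w$ standard Gaussian and $b$ an independent, equiprobable, unit-power binary or $2^r$-PAM symbol. Then $\mathrm Ee^{tb}\le e^{t^2/2}$ for real $t$, so $|\psi_l(z)|\le e^{\alpha(\mathrm{Im}z)^2/2}$. Thus Assumption A holds with $n=4$ at any fixed signal-to-noise ratio.

## 3. The Barrier

**THEOREM 1.** *There is a constant $C=C(n,k,\alpha)$ with the following property. Let Assumption A hold, with $q>k$ and $1\le m\le q$. Let $L\ge\log q$ and*

$$T\le\frac{q^n}{C\,m\,L^{2(n+k+7)}}. \tag{4}$$

*Run (2) in either mode with any invariant estimators. With probability at least $1-e^{-L}$, all gains are at most $CL/q$ at all steps $t\le e^L$.*

If $T\le q^{n-\delta}/m$ and $q$ is large, we may take $L$ proportional to $q^{\delta/(2(n+k+7))}$. All gains then stay below $q^{-1/2}$ for a stretched-exponential number of steps.

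For $q$ binary users in noise, the barrier is at $T\approx q^3$. Between $q^2$ and $q^3$, one block is enough for the joint method of [7], while the pairwise iteration makes no progress with superpolynomially many blocks. Since $k$ is any fixed number, estimators for triples or quadruples meet the same barrier.

The proof has two parts. The first says that an invariant estimator returns an almost uniformly random rotation when its input is almost spherically symmetric.

**LEMMA 2.** *Let Assumption A hold. Let $V$ consist of $k$ rows of an orthogonal matrix, with columns $v_l\in\mathbb R^k$. Put*

$$K(w)=\sum_{l\le m}\kappa_l(v_l^{\mathrm T}w)^n,\qquad A_r=\sum_{l\le m}\|v_l\|^r,$$

*and let $\Delta$ be the oscillation of $K$ on the unit sphere of $\mathbb R^k$. Apply an invariant estimator to $T$ independent copies of $Vx$, and let $\Pi$ be independent and uniform on the ambiguity group. Then the law of $\hat U\Pi$ is within total variation distance*

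$$C\sqrt T\,(\Delta+A_n^2+A_{n+1})$$

*of the Haar measure on $O(k)$.*

This does not yet give a barrier. The bias is only polylogarithmically small at the edge of (4), and it could accumulate over many steps. The second part rules this out, even when the bias is chosen by an adversary who knows the state.

**LEMMA 3.** *Let $G_0$ be Haar and $G_t=S_t\,\mathrm{diag}(U_t^{\mathrm T},I)G_{t-1}$, in either mode, with $S_t$ independent of $U_t$ and of the past. Let $D\ge2$ be even. Suppose that, given the past, $U_t$ is always within total variation distance*

$$\epsilon\le\big[16k(D+1)^{k+6}\log q\big]^{-1} \tag{5}$$

*of the Haar measure on $O(k)$. Then, for every nonnegative homogeneous polynomial $\Phi$ of degree $D$ on $\mathbb R^q$,*

$$\mathrm E\,\Phi(G_t^{\mathrm T}u)\le4\bar\Phi\qquad\text{for all }t\text{ and all unit }u.$$

The two lemmas sustain each other. While the outputs look like random directions, $\Delta$ is about $\sqrt m\,q^{-n/2}$, so the estimates are nearly uniform. Nearly uniform estimates in turn keep the outputs looking like random directions.

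The Hermite expansion behind Lemma 2 is in the spirit of [11, 12]. Lemma 3 combines Lindeberg's replacement method with the spectral gap of Kac's walk [13, 14].

## 4. Estimators That Attain the Exponent

### 4.1. One Non-Gaussian Source

**THEOREM 4.** *Let Assumption A hold with $n=4$, $m=1$ and $\kappa_1\ne0$. Use the EML (1) in sweeping mode with $k=2$. After $r$ sweeps,*

$$\mathrm E\Big[1-\max_iG_{i1}^2\Big]\le e^{-r}+\frac{Cq^4}{\kappa_1^2T}.$$

For $T\gg q^4$, a few sweeps thus extract the source. For $T\le q^{4-\delta}$, Theorem 1 shows that no invariant estimator extracts it in polynomially many sweeps. The EML is therefore optimal up to logarithmic factors in this setting.

### 4.2. All Sources Non-Gaussian

Suppose that all $q$ sources have the same kurtosis $\kappa\neq0$. In extraction mode, let the first column of $\hat U$ be a unit vector $w\in\mathbb R^2$ that maximizes

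$$\mathrm{sign}(\kappa)\,\overline{(w_1s_1+w_2s_2)^4}. \tag{6}$$

This estimator is invariant, and it is obtained in closed form from the roots of a quartic. It is the criterion of [15], optimized exactly in a plane as in [16].

**THEOREM 5.** *Fix $\alpha$, $\kappa\ne0$, $\delta>0$ and $0<\eta<1$. Let Assumption A hold with $n=4$, $m=q$ and all $\kappa_l=\kappa$. Use (6) in extraction mode with $T=\lceil q^{3+\delta}\rceil$. With probability tending to one as $q\to\infty$, the first output has a gain above $1-\eta$ at some step $t\le6T\log q$.*

Together, Theorems 1 and 5 place the transition between stretched-exponential and polynomial extraction time at $T=q^{3+o(1)}$.

No perturbation is added to (6). The sampling noise itself carries the iteration away from saddle points, a mechanism known for gradient methods [17].

## 5. A Trap That Survives Unlimited Data

Theorem 1 concerns fresh blocks and random pairs. For the EML there is a further obstruction that needs neither.

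**THEOREM 6.** *There is an absolute constant $\beta_0$ with the following property. Let $\beta\ge\beta_0$ and $q>100\beta$. Let source 1 have kurtosis $2\beta$, and let the other sources be equiprobable binary. There is a nonempty open set $\Omega\subset O(q)$ such that, for every $G_0\in\Omega$ and every order of pairs, the EML with exact statistics keeps*

$$\max_iG_{i1}^2\le\beta^{-1/2}$$

*at all steps. The same holds for one batch of $T$ independent samples reused throughout, with probability tending to one as $T\to\infty$ for fixed sources.*

Every pair of these sources has a nonzero kurtosis sum, so the two-source validity condition of the EML is met. Nevertheless the most non-Gaussian source is never recovered from a start in $\Omega$.

## 6. Summary, Conclusions and Outlook

Invariance forces an estimator to disregard the current orientation of its pair. With many sources a typical pair is almost circular, so a short block makes the estimator erase the progress already made. For random groups and fresh blocks, Theorem 1 turns this into a barrier at $T\approx q^n/m$, common to all invariant estimators. Theorems 4 and 5 show that its exponent cannot be improved in the two fourth-order cases that they cover.

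Some limits should be stated plainly. Theorem 1 is asymptotic, and its power of $L$ has not been optimized. It does not cover cyclic orders, reuse of one batch, or non-invariant updates such as damped rotations. For $q$ non-Gaussian sources, the matching upper bound is proved only in extraction mode. Whether EML sweeps succeed at $T=q^{3+\delta}$ for equal kurtoses remains open.

## Appendix A. Standard Tools

**F1. Polynomial inequalities.** In a rotation-invariant space of functions on a sphere, of dimension $N$, one has $\|f\|_\infty\le N^{1/2}\|f\|_2\le N\|f\|_1$. A polynomial of degree $D$ on an interval of length $\ell$ satisfies $\max|f|\le(D+1)^2\,\mathrm{mean}|f|$ and $\max|f'|\le2D^2\ell^{-1}\max|f|$ [18].

**F2. Kac's walk** [13, 14]. The operator that rotates a uniformly chosen pair of coordinates by a uniform angle has spectral gap $(q+2)/(2q(q-1))$ on the sphere in $\mathbb R^q$.

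**F3. Hypercontractivity** [19]. A polynomial of degree $n$ in Gaussian variables satisfies $\|f\|_p\le(p-1)^{n/2}\|f\|_2$ for $p\ge2$.

**F4. Bargmann transform** [20]. For standard Gaussian $\zeta\in\mathbb R^k$, the map $f\mapsto\mathrm E[f(\zeta)e^{z^{\mathrm T}\zeta-z^{\mathrm T}z/2}]$ is an isometry from Gaussian $L^2$ onto the entire functions with finite squared norm $\pi^{-k}\int_{\mathbb C^k}|\psi|^2e^{-\|z\|^2}$. It commutes with rotations and preserves the degree of polynomials.

**F5. Random sections** [21]. Let a function on the sphere in $\mathbb R^q$ have a bounded Lipschitz constant. With probability tending to one, it is within $o(1)$ of its mean on all unit vectors of a uniformly random subspace of dimension $o(q)$.

## Appendix B. Proofs

### B.1. Proof of Lemma 2

Cauchy's estimates and (3) give $|\kappa_l|\le C$ and, for all $z\in\mathbb C$,

$$|\psi_l(z)-1|\le C|z|^ne^{\alpha|z|^2/2},\qquad|\psi_l(z)-1-\kappa_lz^n/n!|\le C|z|^{n+1}e^{\alpha|z|^2/2}.$$

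For $z\in\mathbb C^k$ put $\psi(z)=\mathrm Ee^{z^{\mathrm T}Vx-z^{\mathrm T}z/2}=\prod_{l\le m}\psi_l(v_l^{\mathrm T}z)$. We use $\sum_l|v_l^{\mathrm T}z|^2=\|z\|^2$ and the identity

$$\prod_l\psi_l-1-\sum_l(\psi_l-1)=\sum_{l<l'}(\psi_l-1)(\psi_{l'}-1)\prod_{i<l}\psi_i .$$

With $b=A_n^2+A_{n+1}$, they yield

$$|\psi(z)-1-K(z)/n!|\le Cb\,(1+\|z\|)^{2n}e^{\alpha\|z\|^2/2}.$$

Since $\alpha<1$, F4 and uniqueness of characteristic functions show that $Vx$ has a density $p=1+H+r$ relative to the standard Gaussian law. Here $H$ is the polynomial with transform $K/n!$, and $\|r\|_2\le Cb$. All norms in this proof are Gaussian.

We have $\|H\|_4\le CA_n$, so the Gaussian measure of $\{p<1/2\}$ is at most $C(A_n^4+b^2)\le Cb^2$. Let $p_R$ be the density of $RVx$. Equivalence of norms on polynomials of degree $n$ in $k$ variables gives $\|p-p_R\|_2\le C(\Delta+b)$.

On $\{p\ge1/2\}$ we have $(\sqrt p-\sqrt{p_R})^2\le2(p-p_R)^2$, and elsewhere the left side is at most $|p-p_R|$. By Cauchy–Schwarz,

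$$\|\sqrt p-\sqrt{p_R}\|_2^2\le C(\Delta+b)^2.$$

Squared Hellinger distance is subadditive over independent samples. The laws of the blocks $Y$ and $RY$ therefore differ by at most $C\sqrt T(\Delta+b)$ in total variation.

By invariance, the laws of $\hat U(Y)\Pi$ and $R\hat U(Y)\Pi$ differ by no more. Average over Haar $R\in SO(k)$. The second law becomes Haar on $O(k)$, because $\det\Pi$ is a fair sign. ∎

### B.2. Proof of Lemma 3

Put $M_t(u)=\mathrm E\,\Phi(G_t^{\mathrm T}u)$. This is a nonnegative homogeneous polynomial with spherical mean $\bar\Phi$. Let $N<\infty$ be its supremum over all $t$ and all unit $u$.

Let $\Sigma$ and $\mathcal E$ be the orthogonal projections that average a function over the shuffles and over $O(k)$ acting on the first $k$ coordinates, respectively. Put $\mathcal P=\Sigma\mathcal E$. If $U_t$ were Haar, we would have $M_t=\mathcal PM_{t-1}$.

*Mixing.* On polynomials of mean zero, the positive operator $\Sigma\mathcal E\Sigma$ has norm at most $1-g$, where $g=1/(2q)$ in sweeping mode and $g=1/2$ in extraction mode.

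In sweeping mode, $\mathcal E$ is dominated by the projection that averages over rotations of coordinates 1 and 2. On permutation-invariant functions the latter has the same quadratic form as Kac's operator, so F2 applies.

In extraction mode, the range of $\Sigma$ consists of polynomials in $X=u_1^2$. The operator sends $X^r$ to

$$\mathrm E[\cos^{2r}\vartheta]\;\mathrm E\big[(X+(1-X)B)^r\big],$$

with $\vartheta$ uniform and $B\in[0,1]$ the squared coordinate of a random unit vector. It is thus triangular, with eigenvalues at most $1/2$ for $r\ge1$.

The homogeneous polynomials of degree $D$ form a space of dimension at most $q^D$. Two uses of F1 give $\|\mathcal P^aM_t-\bar\Phi\|_\infty\le q^D(1-g)^{a-1}\bar\Phi$. Hence

$$\mathcal P^aM_t\le2\bar\Phi\qquad\text{for }a=1+\lceil g^{-1}D\log q\rceil. \tag{7}$$

*One replacement.* Write $S_t^{\mathrm T}u=(y,u')$ with $y\in\mathbb R^k$, and put $\phi(w)=\Phi(G_{t-1}^{\mathrm T}(w,u'))$. Then $M_t(u)=\mathrm E\,\phi(U_ty)$. Since $(y,u')$ and $(-y,u')$ have the same law, we may replace $\phi$ by its even part $\phi_{\rm e}$.

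Replacing $U_t$ by a Haar matrix changes the conditional expectation by at most $\epsilon O$, where $O$ is the oscillation of $\phi_{\rm e}$ on $\|w\|=\|y\|$. We bound $\mathrm E\,O$ for fixed $(y,u')$, which is independent of $G_{t-1}$.

For each radius $\rho$ with $\rho^2\le\max(\|y\|^2,1/D)$, F1 and homogeneity give

$$\mathrm E\max_{\|w\|=\rho}\phi(w)\le(D+1)^kN(\|u'\|^2+\rho^2)^{D/2}\le2(D+1)^kN. \tag{8}$$

If $\|y\|^2\ge1/D$, this shows $\mathrm E\,O\le2D(D+1)^k\|y\|^2N$.

Otherwise, for each unit $e$, consider $\tau\mapsto\phi_{\rm e}(\sqrt\tau\,e)$. It is a nonnegative polynomial of degree at most $D/2$, and its value at zero does not depend on $e$. The interval inequalities of F1 on $[0,1/D]$ give

$$O\le\|y\|^2D^3(D+1)^2\ \mathop{\rm mean}_{0\le\tau\le1/D}\ \max_{\|w\|^2=\tau}\phi(w).$$

By (8), in both cases $\mathrm E\,O\le2(D+1)^{k+5}\|y\|^2N$.

*Iteration.* We have $\mathrm E\|y\|^2=k/q$ in sweeping mode and $\|y\|^2\le1$ in extraction mode. In either mode, $a$ times this bound is at most $4kD\log q$.

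Make $\min(a,t)$ successive replacements. Use (7) if $t\ge a$, and $M_0\equiv\bar\Phi$ on the sphere otherwise. This gives

$$N\le2\bar\Phi+8k\epsilon(D+1)^{k+6}(\log q)N\le2\bar\Phi+N/2,$$

so $N\le4\bar\Phi$. ∎

### B.3. Proof of Theorem 1

Let $p=\lceil C_1L\rceil$, with $C_1$ large. Define

$$F(u)=\sum_{l\le m}\kappa_lu_l^n-\bar\kappa\|u\|^n,$$

where $\bar\kappa$ makes the spherical mean zero. For odd $n$ we have $\bar\kappa=0$, so $F$ is always a homogeneous polynomial. Also $|\bar\kappa|\le Cmq^{-n/2}$.

For standard Gaussian $\zeta\in\mathbb R^q$, the variable $F(\zeta)$ is centred. Its standard deviation is at most $C\sqrt m+C|\bar\kappa|q^{(n-1)/2}\le C\sqrt m$. By F3 and polar coordinates, its norm on the sphere satisfies

$$\|F\|_{2p}\le B:=Cp^{n/2}\sqrt m\,q^{-n/2}.$$

Call $G$ *typical* if

1. all gains are at most $2ep/q$;
2. $|F(G^{\mathrm T}(w,0))|\le eB$ for all unit $w\in\mathbb R^k$.

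Apply Lemma 2 to the first $k$ rows of a typical $G$. Then $\Delta\le2eB$ and $A_r\le Cm(L/q)^{r/2}$ for $r=n,n+1$. Since $m\le q$ and $n\ge3$,

$$\Delta+A_n^2+A_{n+1}\le CL^n\sqrt m\,q^{-n/2}.$$

By (4) and $\log q\le L$, the resulting total variation distance satisfies (5) for all $D\le2pn$.

Now insert independent uniform elements $\Pi_t$ of the ambiguity group. Write (2) with $U_t=\hat U_t\Pi_t$ and with the shuffle $S_t\,\mathrm{diag}(\Pi_t,I)$. This shuffle has the original law, and is independent of $U_t$ and of the past.

From the first atypical state onwards, replace every $U_t$ by an independent Haar matrix. The modified process satisfies Lemma 3. It agrees with the original process up to and including that state.

Apply the lemma to $\Phi(u)=u_l^{2p}$, for which $\bar\Phi\le(2p/q)^p$. At any given step, condition 1 fails with probability at most $4q^2e^{-p}$.

Apply it next to $\Phi=F^{2p}$, and use F1 on the sphere of $\mathbb R^k$. Condition 2 fails with probability at most $4(2pn+1)^ke^{-2p}$.

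For large $C_1$, the sum of these probabilities over $0\le t\le e^L$ is at most $e^{-L}$. ∎

### B.4. Proof of Theorem 4

Let source 1 enter the selected pair with coefficients $\rho(\cos\varphi,\sin\varphi)$. The statistics in (1) have means $\xi=\kappa_1\rho^4e^{j4\varphi}$ and $\gamma=\kappa_1\rho^4$, and variances at most $C/T$.

Let $\vartheta\in[-\pi/4,\pi/4]$ be the angle error modulo $\pi/2$. Then

$$\sin^2\vartheta\le\frac{|\hat\xi-\xi|^2+|\hat\gamma-\gamma|^2}{\kappa_1^2\rho^8}.$$

This is trivial if the right side is at least one. Otherwise $\hat\gamma$ has the correct sign and $|4\vartheta|\le\arcsin(|\hat\xi-\xi|/|\xi|)$, which implies it.

The larger of the two new gains is $\rho^2\cos^2\vartheta$. Its expectation is therefore at least $\rho^2-C/(\kappa_1^2T\rho^6)$.

Put $X=\max_iG_{i1}^2\ge1/q$ and fix a maximizing row. If the pair avoids this row, $X$ does not decrease. With probability $2/q$ the pair contains it, and the partner then has mean gain $(1-X)/(q-1)$. Thus

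$$\mathrm E[1-X_{t+1}]\le\Big(1-\frac2{q(q-1)}\Big)\mathrm E[1-X_t]+\frac2q\cdot\frac{Cq^3}{\kappa_1^2T}.$$

Iterating proves the claim. ∎

### B.5. Proof of Theorem 5

**Step 1: one rotation.** Let $u,v$ be the first two rows of $G$. Given the past before the last shuffle, and up to an irrelevant sign of $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$. Put

$$d=\sum_lu_l^4,\qquad h=d-3/q,\qquad a=(u_l^3-du_l)_l,\qquad\sigma=T^{-1/2}.$$

Then $a\perp u$, $d\ge1/q$, and $\|a\|^2=\sum_lu_l^6-d^2\le d^{3/2}$.

Write $X\prec Y$ if $|X|\le Y\log^Cq$ outside an event of conditional probability at most $Ce^{-\log^2q}$. We consider polynomially many steps and stop the process at the first exceptional event. All main terms below have polynomially bounded second moments and are compared with quantities of size at least $q^{-C}$. Removing these events therefore does not affect the estimates.

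At the unit vector proportional to $u+\tau v$, the value of $h$ is

$$f(\tau)=\frac{h+4c_1\tau+c_2\tau^2+c_3\tau^3+c_4\tau^4}{(1+\tau^2)^2},$$

where

$$c_1=a^{\mathrm T}v,\quad c_2=6\Big(\sum_lu_l^2v_l^2-\frac1q\Big),\quad c_3=4\sum_lu_lv_l^3,\quad c_4=\sum_lv_l^4-\frac3q.$$

Represent $v$ as the normalization of $\zeta-(u^{\mathrm T}\zeta)u$, with $\zeta$ standard Gaussian. Expanding and applying F3 gives

$$c_1\prec\|a\|/\sqrt q,\qquad c_2,c_3,c_4\prec\sqrt d/q.$$

Estimator (6) maximizes the analogous function $\hat f$, formed from the sample fourth moments minus 3, divided by $\kappa$. Its coefficients are unbiased given $v$. The sources are sub-Gaussian by (3), so the Marcinkiewicz–Zygmund inequality shows that the coefficient errors are $\prec\sigma$.

In particular $\hat c_1=\overline{s_1^3s_2}/\kappa$. Outside an exceptional set of $v$,

$$c\sigma^2\le\mathrm{Var}(\hat c_1\mid v)\le C\sigma^2. \tag{9}$$

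The lower bound follows from $\mathrm E[s_1^3s_2]=o(1)$ and from Hölder's inequality, which gives $\mathrm E[s_1^6s_2^2]\ge(\mathrm E[s_1^2s_2^2])^3=1+o(1)$.

Let $\omega=(\sqrt d/q)\log^Cq$ bound $c_2,c_3,c_4$, their estimates and all coefficient errors in absolute value. If $h\ge10\omega$, the inequality $\hat f(\tau)\ge\hat f(0)$ implies $h\tau^2\le4\hat c_1\tau$. The chosen $\tau$ then satisfies

$$|\tau|\le4|\hat c_1|/h. \tag{10}$$

The same holds for a maximizer of $f$, with $c_1$ in place of $\hat c_1$.

**Step 2: leaving the random regime.** We show that $h$ reaches $q^{-9/8}$ within $q^{4/5}$ steps, with probability tending to one.

During these steps, $u$ lies in the span of at most $q^{4/5}+1$ independent Gaussian vectors. Apply F5 to $q^{-1}\sum_l\min(q^3u_l^6,B)$, with a large constant $B$. With probability tending to one, every unit vector of the span has $\sum_lu_l^6\ge14/q^2$.

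While $|h|\le q^{-9/8}$, it follows that $\|a\|\ge1/q$. Hence $|c_1|\ge c_*:=cq^{-3/2}$ with conditional probability at least $1/2$.

Take $\omega_0=q^{-3/2}\log^Cq$ large enough to bound $\omega$ in this range and also the initial $|h|$. Put $H=h+3\omega_0$, so that initially $H\ge2\omega_0$. While $H\ge\omega_0$, testing $f$ at a small constant multiple of $\mathrm{sign}(c_1)\min(1,|c_1|/H)$ gives

$$\max f-h\ge c\,|c_1|\min(1,|c_1|/H).$$

The function $\hat f-f$ differs from its value at zero by $\prec\sigma\min(1,|\tau|)$. Use (10) when $h\ge10\omega_0$, and the trivial bound otherwise. The loss from maximizing $\hat f$ instead of $f$ is then

$$\prec\sigma\min\big(1,(|c_1|+\omega_0)/H\big).$$

Since $\sigma\le q^{-3/2-\delta/2}$, the quantity $H^2$ increases by at least $cq^{-3}$ when $|c_1|\ge c_*$. Otherwise it decreases by at most $q^{-3-\delta/3}$.

Compare $H^2$ with the random walk that takes these two steps with probability $1/2$ each. With probability tending to one, $H$ stays above $\omega_0$ and $h$ reaches $q^{-9/8}$ in $O(q^{3/4})$ steps.

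**Step 3: the drift of $\log h$.** From now on we work in the region

$$h\ge q^{-6/5},\qquad d\le1-\eta. \tag{11}$$

There $d/h\le4q^{1/5}$ and $h\gg\omega$. Define

$$\nu=\frac{\|a\|^2/q+\sigma^2}{h^2},\qquad\varrho=\frac{\sqrt d}{qh}+\nu.$$

From $\nu\le Cd^{3/2}/(qh^2)$ we obtain

$$\nu\le\varrho\le Cq^{-1/10},\qquad qh\varrho^2\le Cq^{-2/5}. \tag{12}$$

By (10), $\tau\prec\sqrt\nu$. The equation $\hat f'(\tau)=0$ reads $h\tau=\hat c_1(1-3\tau^2)+O(\omega|\tau|)$, so

$$\tau-\hat c_1/h\prec\varrho\sqrt\nu. \tag{13}$$

Let primes denote values after the step. Substituting (13) in $f$ gives

$$\log(h'/h)-\frac{2c_1^2-2(\hat c_1-c_1)^2}{h^2}\prec\varrho\nu.$$

Hence $\log(h'/h)\prec\nu$, and by (9),

$$\mathrm E\log(h'/h)\ge(2-o(1))\nu-C\sigma^2/h^2. \tag{14}$$

This may be negative near a saddle point, where $a$ is small. We correct it with a second function.

**Step 4: distance to a cube.** Put

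$$\mu=q^{-\min(\delta/8,\,1/40)},\qquad\varepsilon=\frac{\mu^2}{qd},\qquad\lambda=(1-\varepsilon)\sqrt d.$$

Let $\Lambda_\lambda(w)$ be the Euclidean distance from $w$ to $[-\lambda,\lambda]^q$, and put $\Lambda=\Lambda_\lambda(u)$. This distance is convex and 1-Lipschitz in $w$, and $\Lambda_{r\lambda}(rw)=r\Lambda_\lambda(w)$. Both $\tau^2$ and $\lambda'/\lambda-1$ are $\prec\nu$, so

$$\Lambda'-\Lambda_\lambda(u+\tau v)\prec\nu. \tag{15}$$

Give index $l$ the probability $u_l^2$, and denote averages under this law by $\langle\cdot\rangle$. The variable $X_l=u_l^2/d$ has mean one and variance $g=\|a\|^2/d^2$, with $1+g\le\sqrt q$.

Put $\phi_l=(1-(1-\varepsilon)X_l^{-1/2})_+$. This is a nondecreasing 1-Lipschitz function of $X_l$, and $\Lambda^2=\langle\phi^2\rangle$. Averaging $X-(1-\varepsilon)^2\le2\phi X$ gives

$$\Lambda\ge\varepsilon q^{-1/4}/2. \tag{16}$$

The gradient of $\Lambda_\lambda$ at $u$ is the unit vector $y=(\phi_lu_l)_l/\Lambda$. Let $b$ be its projection on $u^\perp$. Then

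$$\|b\|^2=\frac{\mathrm{Var}\,\phi}{\Lambda^2},\qquad a^{\mathrm T}b=\frac{d\,\mathrm{Cov}(X,\phi)}{\Lambda}\ge d\Lambda\|b\|^2.$$

By (13) and the unbiasedness of $\hat c_1$,

$$\mathrm E[\tau\,b^{\mathrm T}v]\ge\frac{d\Lambda\|b\|^2}{qh}-\frac{\varrho\sqrt\nu\,\|b\|\log^Cq}{\sqrt q}\ge-\frac{\nu\varrho^2h\log^Cq}{d\Lambda}.$$

By (12) and (16), the last expression is at least $-\nu\mu^{-2}q^{-3/20}\log^Cq$. Convexity and (15) now give

$$\mu\,\mathrm E[\Lambda'-\Lambda]\ge-o(\nu). \tag{17}$$

**Step 5: a gain near saddle points.** Suppose that $\|a\|^2<q\sigma^2\log q$. Then $g\le\mu\varepsilon^2$ for large $q$. Since $|\phi_l-\varepsilon|\le|X_l-1|$, we have $\Lambda=(1+o(1))\varepsilon$ and $\|b\|^2=O(\mu)$.

Let $J=\{l:|X_l-1|\le\varepsilon/2\}$. Chebyshev's inequality gives $|J|\ge(1-o(1))/d$. In particular $|J|\ge2$, by (11).

Let $w$ be the projection of $v$ on the space of vectors supported on $J$ and orthogonal to $y$. This space has dimension $|J|-1$, and the projection of $u$ on it has norm at most $\|b\|$. Therefore

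$$\mathrm E\|w\|^2\ge\frac c{qd},\qquad\|w\|_\infty\prec q^{-1/2}\le\sqrt d.$$

In the present case $\tau/\varepsilon\prec q^{-1/4}$, while $\Lambda|y_l|\ge\varepsilon\sqrt d/2$ on $J$. So $z=\Lambda y+\tau w$ has the same support and signs as $y$, and $u^{\mathrm T}z-\lambda\|z\|_1=\Lambda^2$.

For every vector $r$ we have $\Lambda_\lambda(r)\ge(r^{\mathrm T}z-\lambda\|z\|_1)/\|z\|$. Using $\|z\|^2=\Lambda^2+\tau^2\|w\|^2$ and $\tau=o(\Lambda)$, we get

$$\Lambda_\lambda(u+\tau v)\ge\|z\|+\frac{\Lambda}{\|z\|}\,\tau\,b^{\mathrm T}v\ge\Lambda+\tau\,b^{\mathrm T}v+\frac{\tau^2\|w\|^2}{4\Lambda}.$$

By (9) and (13), $\mathrm E[\tau^2\mid v]\ge c\sigma^2/h^2$. Thus (17) improves to

$$\mu\,\mathrm E[\Lambda'-\Lambda]\ge\frac{c\,\sigma^2}{\mu h^2}-o(\nu). \tag{18}$$

**Step 6: conclusion.** Put $W=\log h+\mu\Lambda$. In the case of Step 5, (18) outweighs the negative term in (14), because $\mu\to0$. In the opposite case that term is $o(\nu)$, and (17) suffices. Hence $\mathrm E[W'-W]\ge\nu$ throughout (11).

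Also $W'-W\prec\nu+\mu\sqrt\nu$, whose square is $o(\nu)$. Since $\nu\ge1/T$,

$$\mathrm E\,e^{-W'}\le\Big(1-\frac1{4T}\Big)e^{-W}.$$

At the end of Step 2 we have $e^{-W}\le q^{9/8}$, and always $e^{-W}\ge e^{-1}$. The probability of remaining in (11) for $5T\log q$ further steps is therefore $O(q^{-1/8})$. By optional stopping, the probability of leaving through $h<q^{-6/5}$ is $O(q^{9/8-6/5})$.

With probability tending to one, the process thus leaves with $d>1-\eta$. Finally, $\max_lu_l^2\ge d$. ∎

### B.6. Proof of Theorem 6

Let $g_l$ be column $l$ of $G$, and put $\delta_l=1-\|g_l\|_4^4$ for $l\ge2$. Define

$$\mathcal D(G)=q-1+\tfrac12\sum_i\mathrm{kurt}(s_i)=\beta\|g_1\|_4^4+\sum_{l\ge2}\delta_l,\qquad\Omega=\{\mathcal D<4.02\}.$$

Let $e\in\mathbb R^{q-1}$ be the unit vector with equal positive entries. The orthogonal matrix

$$\begin{bmatrix}0&e^{\mathrm T}\\e&I-ee^{\mathrm T}\end{bmatrix}$$

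has $\mathcal D\le4+\beta/(q-1)$. So $\Omega$ is open and nonempty.

Now take any $G$ with $\mathcal D<4.05$. Call a column $l\ge2$ *sharp* if $\delta_l\le1/200$. At most 810 of these columns are not sharp. A sharp column has a largest entry, of modulus $a_l$, with $a_l^2\ge0.995$. These entries lie in distinct rows, and

$$\delta_l\ge2a_l^2(1-a_l^2)\ge3.97\,(1-a_l).$$

Let $B$ be the square submatrix formed by the sharp columns and their rows, ordered and signed to have diagonal $(a_l)$. At most 811 rows are omitted, and every entry of $g_1$ is $O(\beta^{-1/4})$. Since $g_1$ is orthogonal to the sharp columns, $B$ has a singular value of size $O(\beta^{-1/4})$. Its other singular values are at most one.

Comparing the trace of $B$ with the sum of its singular values gives $\sum(1-a_l)\ge1-O(\beta^{-1/4})$. For large $\beta_0$, the sharp columns therefore contribute at least 3.96 to $\mathcal D$. All remaining terms together contribute less than 0.09.

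It follows that $\beta\|g_1\|_4^4<0.09$, and that each column $l\ge2$ has a gain above 0.91. These gains occupy $q-1$ distinct rows, so every pair of rows $(i,i')$ contains one. The exact EML sign statistic of the pair is then

$$2\beta(G_{i1}^2+G_{i'1}^2)^2-2\sum_{l\ge2}(G_{il}^2+G_{i'l}^2)^2\le0.36-2(0.91)^2<-1.$$

When this statistic is negative, the EML minimizes the sum of the two output fourth moments. This follows from

$$s_1^4+s_2^4=\tfrac34(s_1^2+s_2^2)^2+\tfrac14\mathrm{Re}(s_1+js_2)^4,$$

as in [1, Lemma 4]. Hence $\mathcal D$ never increases, $\Omega$ is invariant, and $G_{i1}^2\le\beta^{-1/2}$ at every step.

For a reused batch, the sample versions of $\mathcal D$ and of the sign statistics converge uniformly on $O(q)$ as $T\to\infty$. Suppose that their errors are below 0.01. By induction, every estimated sign is negative, the sample version of $\mathcal D$ never increases, and $\mathcal D$ stays below 4.04. The same bound on the gains follows. ∎
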